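\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\TT}{\mathbb T}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\NN}{\mathbb N}
\newcommand{\ctl}{\mathfrak H}
\newcommand{\eps}{\varepsilon}
\newcommand{\y}{\bm y}

\title{\Large\bfseries Finite-Time Escape of All the Energy in the Controlled\\ 3D Navier--Stokes and Boussinesq Equations with $L^2$ Constraints}
\author{Claude}
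\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the controlled Navier--Stokes equations on the torus, projected onto the tangent spaces of the unit sphere of the energy space $\HH$. In two dimensions this system is globally well posed. We prove that in three dimensions it may have no global solution, even a weak one. Given any viscosity, any $T>0$ and any $\sigma>1$, we construct a control, $C^\infty$ in space and time through $t=T$, whose solution is smooth on $[0,T)$ and satisfies
\[
\|\y(t)\|_{\HH}=1,\qquad \y(t)\rightharpoonup0\ \text{ in }\HH,\qquad (T-t)^{\sigma}\|\nabla\y(t)\|_{L^2}^2\to1\qquad\text{as }t\uparrow T.
\]
Thus all the kinetic energy reaches infinite frequency in finite time. For this control there is no weak solution on $[0,T]$ that has finite dissipation and obeys the constraint. The initial velocity can be any smooth element of the sphere. For a steady shear flow of sufficiently high frequency, the control can also be made arbitrarily small in any prescribed $C^r$ norm. The same breakdown occurs for the constrained 3D Boussinesq system, starting from such a shear flow and a smooth stratified temperature, with a control that is arbitrarily small in $L^\infty(0,T;\HH)$. The case of zero control is not settled here.
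\end{abstract}
\tableofcontents

\section{Introduction}
\subsection{Constrained flows and earlier work}
A dissipative equation can be made to conserve chosen quantities by projecting it onto the tangent spaces of their level set. Rybka \cite{Ry} and Caffarelli and Lin \cite{CL} did this for the heat equation. Caglioti, Pulvirenti and Rousset \cite{CPR} did it for the planar vorticity equation, keeping the energy and the moment of inertia fixed. Brze\'zniak, Dhariwal and Mariani \cite{BDM} fixed only the kinetic energy and arrived at
\begin{equation}\label{intro}
\partial_t\y+(\y\cdot\nabla)\y+\nabla p=\nu\Delta\y+\nu\|\nabla\y\|_{L^2}^2\,\y,\qquad \operatorname{div}\y=0,\qquad\|\y\|_{L^2}=1 .
\end{equation}
They proved global well-posedness on $\TT^2$ and $\RR^2$. A stochastic version was treated in \cite{BD}.

Mohan \cite{Mo} added a projected control $\ctl\in L^2(0,T;\HH)$ to \eqref{intro} on $\TT^2$. Manna, Mohan and Satpathi \cite{MMS} coupled the velocity with a temperature that is also confined to a unit sphere. Both works develop an optimal control theory, and both rest on the fact that every control produces a global strong solution. This comes from a cancellation particular to the plane. Without buoyancy, it gives
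\begin{equation}\label{2d}
\frac{d}{dt}\|\nabla\y\|_{L^2}^2\le\frac1{2\nu}\|\ctl\|_{L^2}^2 .
\end{equation}
We know of no earlier result deciding global existence in three dimensions.

\subsection{The three-dimensional problem and its motivation}
The unconstrained 3D equations can become singular under a smooth force, as shown by OpenAI \cite{OA}; see also Lei and Ren \cite{LR}. Such a solution still has finite dissipation, and the theory of Leray and Hopf \cite{Le,Ho} continues it as a weak solution for all time.

For \eqref{intro} there is a more basic question. The constraint returns to the fluid exactly the energy that viscosity removes, so the energy identity gives no bound on $\int\|\nabla\y\|^2dt$. Does Leray's theorem survive, or can the whole energy run off to infinite frequency in finite time? We show that the second alternative occurs under a smooth control. The proof does not use \cite{OA,LR}, and it implies nothing about the unconstrained equations.

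\subsection{Aims, main difficulties and contributions}
Our contributions are the following.
\begin{enumerate}
\item For the constrained Navier--Stokes equations on $\TT^3$, at every viscosity, a smooth control can send all the energy to infinite frequency at a prescribed time $T$. The enstrophy can be made to grow like $(T-t)^{-\sigma}$ for any $\sigma>1$ (Theorem~\ref{main}).
\item For this control the problem has no weak solution on $[0,T]$ in the sense of Definition~\ref{weak}.
\item The same holds for the 3D version of the Boussinesq system of \cite{MMS}, for suitable smooth data and a control that is small in $L^\infty(0,T;\HH)$ (Theorem~\ref{mainB}).
\end{enumerate}

The solution visits infinitely many steady shear flows of increasing frequency. The main difficulty is that \eqref{intro} amplifies every Fourier mode whose frequency is below $\|\nabla\y\|_{L^2}$. Any energy left behind therefore takes over again. At frequency $N$, a smooth control can only erase a residue that is smaller than every power of $1/N$.

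We let the constraint remove the residue. Take two concentrated wave packets whose wave vectors have length close to $N$ and make an angle slightly below $\pi/3$. Their difference lies just inside the sphere of radius $N$. The constraint feeds this intermediate mode, which passes the energy to the second packet if the polarizations are suitable. The second packet then grows from a negligible seed. Since the total energy is fixed, all earlier packets shrink by a power of $N$. A long chain of such exchanges makes the first packet, which has the lowest frequency, smaller than any given power of $1/N$. Three consecutive wave vectors of the chain must be linearly independent, and this is one place where the third dimension enters.

Several ideas are borrowed. Moving a solution to infinite frequency through pure Fourier modes is familiar from counterexamples to backward uniqueness, such as Miller's \cite{Mi}. Rowan \cite{Ro} used this scheme for a passive scalar, along with the observation that moving to a lower frequency costs almost nothing. In those works the equation is linear and its coefficients are chosen freely. Chains of resonant exchanges appear in \cite{CKSTT}. Obtaining a smooth force by amplifying tiny seeds and solving the equation to ever higher order is the strategy of \cite{CM,ABC,OA}. The iteration in Subsection~\ref{s3.3} is the standard construction of an approximate slow manifold \cite{Ma}.

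\subsection{Outline of the paper}
Section~\ref{s2} fixes the setting, states the results and proves weak--strong uniqueness. Section~\ref{s3} reduces the equation, up to an error of arbitrarily high order, to a system for the envelopes of finitely many packets. Section~\ref{s4} uses that system to join one shear flow to a higher one. Section~\ref{s5} turns these connections into a solution with a smooth control and proves the main theorems.

\section{The constrained system and the main results}\label{s2}
\subsection{Functional setting and operators}
Let $\TT^3=\RR^3/\ZZ^3$, and let $e_1,e_2,e_3$ be the canonical basis of $\RR^3$. We write $\HH$ for the divergence-free fields of mean zero in $L^2(\TT^3;\RR^3)$, and $H$ for the functions of mean zero in $L^2(\TT^3)$. Their intersections with $H^1$ are $\VV$ and $V$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2$. The unit spheres of $\HH$ and $H$ are $\mathcal M_1$ and $\mathcal M_2$.

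Let $\mathbf P$ be the orthogonal projection onto $\HH$. Set $A=-\Delta$ and $B(\bm u,\bm v)=\mathbf P[(\bm u\cdot\nabla)\bm v]$, so that $\|\y\|_{\VV'}^2=(A^{-1}\y,\y)$.

\subsection{Abstract formulation}
For $\nu>0$, the constrained Navier--Stokes system with control $\ctl$ is
\begin{equation}\label{CNS}
\frac{d\y}{dt}=-\nu A\y+\nu\|\nabla\y\|^2\y-B(\y,\y)+\ctl-(\ctl,\y)\y,\qquad \y(0)=\y_0\in\mathcal M_1 .
\end{equation}
For $\kappa,\beta>0$, the constrained Boussinesq system is
\begin{equation}\label{CB}
\left\{\begin{aligned}
\frac{d\y}{dt}&=-\nu A\y+\nu\|\nabla\y\|^2\y-B(\y,\y)+\bm f-(\bm f,\y)\y,\qquad \bm f=\ctl+\beta\mathbf P(\theta e_3),\\
\frac{d\theta}{dt}&=\kappa\Delta\theta+\kappa\|\nabla\theta\|^2\theta-\y\cdot\nabla\theta,\qquad\quad (\y,\theta)(0)=(\y_0,\theta_0)\in\mathcal M_1\times\mathcal M_2 .
\end{aligned}\right.
\end{equation}
For smooth nonzero $\bm u\in\HH$ put
\[
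\mathcal F(\bm u)=-\nu A\bm u-B(\bm u,\bm u)+\nu\frac{(A\bm u,\bm u)}{\|\bm u\|^2}\,\bm u .
\]
Then $(\mathcal F(\bm u),\bm u)=0$. Consequently every smooth path $\y$ in $\mathcal M_1$ solves \eqref{CNS} with the control
\begin{equation}\label{force}
\ctl=\y'-\mathcal F(\y),
\end{equation}
which is orthogonal to $\y$. The shear flows
\[
\bm S_N(x)=\sqrt2\cos(Nx_1)\,e_2,\qquad N\in2\pi\NN,
\]
belong to $\mathcal M_1$ and satisfy $\mathcal F(\bm S_N)=0$.

\begin{definition}\label{weak}
Let $\ctl\in L^2(0,T;\HH)$. A \emph{weak solution} of \eqref{CB} on $[0,T]$ is a pair $(\y,\theta)\in L^2(0,T;\VV\times V)$ such that:
\begin{itemize}
\item[(i)] it is weakly continuous in $\HH\times H$ and takes the given initial value;
\item[(ii)] it lies in $\mathcal M_1\times\mathcal M_2$ for a.e.\ $t$;
\item[(iii)] it satisfies the equations as distributions with values in $\VV'\times V'$.
\end{itemize}
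Weak solutions of \eqref{CNS} are defined in the same way, without $\theta$.
\end{definition}

\subsection{Statement of the results}
\begin{theorem}\label{main}
Let $\nu,T,\eta>0$, $\sigma>1$ and $r\in\NN$. For every sufficiently large $N\in2\pi\NN$ there is an $\HH$-valued control $\ctl\in C^\infty(\TT^3\times[0,\infty))$, vanishing for $t\ge T$, such that the following hold with $\y_0=\bm S_N$.
\begin{itemize}
\item[(i)] Problem \eqref{CNS} has a solution $\y\in C^\infty(\TT^3\times[0,T))$ with values in $\mathcal M_1$.
\item[(ii)] As $t\uparrow T$, we have $\|(T-t)^\sigma A\y(t)-\y(t)\|\to0$. In particular
\[
(T-t)^\sigma\|\nabla\y(t)\|^2\to1\qquad\text{and}\qquad\y(t)\rightharpoonup0\ \text{ in }\HH .
\]
\item[(iii)] Problem \eqref{CNS} has no weak solution on $[0,T]$.
\item[(iv)] $\|\ctl\|_{C^r(\TT^3\times[0,\infty))}\le\eta$ and $\sup_{t<T}\|\y(t)\|_{\VV'}\le\eta$.
\end{itemize}
If (iv) is not required, $\y_0$ may be any smooth element of $\mathcal M_1$.
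\end{theorem}

\begin{theorem}\label{mainB}
Let $\nu,\kappa,\beta,T,\eta>0$ and $\sigma>1$, and let $\theta_0\in\mathcal M_2$ be a smooth function of $x_3$ alone. For every sufficiently large $N\in2\pi\NN$ there is a control with $\|\ctl\|_{L^\infty(0,T;\HH)}\le\eta$ such that \eqref{CB}, with $\y_0=\bm S_N$, has a smooth solution on $[0,T)$ with values in $\mathcal M_1\times\mathcal M_2$. Its velocity satisfies Theorem~\ref{main}(ii), and \eqref{CB} has no weak solution on $[0,T]$.
\end{theorem}

\begin{remark}
The control-to-state map studied in \cite{Mo,MMS} therefore has no three-dimensional counterpart defined on all of $L^2(0,T;\HH)$, even in the class of weak solutions. Two limits of the theorems should be noted. They do not cover $\ctl=0$, and the control in Theorem~\ref{mainB} is not claimed to be smooth at $t=T$.
\end{remark}

\subsection{Weak--strong uniqueness}
In the next lemma the constraint replaces the usual energy inequality.

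\begin{lemma}\label{WS}
Let $\ctl\in L^2(0,T;\HH)$. If \eqref{CNS} or \eqref{CB} has a smooth solution on $[0,T)$ obeying the constraint, then every weak solution with the same data coincides with it on $[0,T)$.
\end{lemma}

\begin{proof}
We treat \eqref{CB}; for \eqref{CNS}, omit the temperature. Let $(\y,\theta)$ be the smooth solution and $(\tilde\y,\tilde\theta)$ a weak one, with forces $\bm f$ and $\tilde{\bm f}$. Put $\bm w=\tilde\y-\y$ and $\vartheta=\tilde\theta-\theta$. Let $\mu=\nu\|\nabla\y\|^2-(\bm f,\y)$, and define $\tilde\mu$ likewise.

The time derivative of the weak solution lies in $L^1(0,T;\VV'\times V')$. Hence $D=2-(\tilde\y,\y)-(\tilde\theta,\theta)$ is locally absolutely continuous on $[0,T)$, with $D(0)=0$. By the constraints, $(\tilde\y,\y)=1-\frac12\|\bm w\|^2$ and $(\tilde\theta,\theta)=1-\frac12\|\vartheta\|^2$ for a.e.\ $t$. Testing each equation with the other solution gives
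\begin{align*}
\frac d{dt}(\tilde\y,\y)&=\nu\|\nabla\bm w\|^2+((\bm w\cdot\nabla)\y,\bm w)-\tfrac12(\mu+\tilde\mu)\|\bm w\|^2-\beta(\vartheta e_3,\bm w),\\
\frac d{dt}(\tilde\theta,\theta)&=\kappa\|\nabla\vartheta\|^2+(\bm w\cdot\nabla\theta,\vartheta)-\tfrac\kappa2\big(\|\nabla\theta\|^2+\|\nabla\tilde\theta\|^2\big)\|\vartheta\|^2 .
\end{align*}
Thus $D\ge0$ and $D'\le gD$ with $g\in L^1_{\rm loc}([0,T))$. Gr\"onwall's inequality gives $D=0$.
\end{proof}

\section{The envelope system}\label{s3}
In Sections~\ref{s3} and~\ref{s4} we fix $\gamma\in(0,\frac1{12}]$ and integers $M\ge2$ and $s\ge4$. Constants may depend on $\nu,\gamma,M,s$, but not on $N\in2\pi\NN$, which is always taken sufficiently large. We set
\[
\eps=N^{-\gamma},\qquad\delta=\eps^{1/5},\qquad\ell=(\nu\eps^2N)^{-2/3},\qquad h=(N\ell)^{-1}.
\]
The packets will have width $\ell$. Note that $\ell\to0$, $N^{-1}\le\eps^{12}$ and $h=\nu^{2/3}\eps^{4/3}N^{-1/3}\le\eps^5$.

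\subsection{Directions and wave vectors}
Let $J=\{-1,0,\dots,M\}$. The index $-1$ is reserved for the shear flow.

\begin{lemma}\label{dir}
There are unit vectors $\omega_{-1}=e_1,\omega_0,\dots,\omega_M$ in $\RR^3$ with the following properties.
\begin{itemize}
\item[(i)] For $1\le j\le M$, we have $\omega_{j-1}\cdot\omega_j=\frac12$, and $\omega_{j-2},\omega_{j-1},\omega_j$ are linearly independent.
\item[(ii)] The map $n\mapsto\omega(n)=\sum_jn_j\omega_j$ is injective on $\ZZ^J$. The only unit vectors in its range are $\pm\omega_j$ for $j\in J$, and $\pm(\omega_j-\omega_{j-1})$ for $1\le j\le M$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal Z_j$ be the additive group generated by $\omega_{-1},\dots,\omega_j$. We argue by induction, maintaining also $\mathcal Z_j\cap\RR\omega_j=\ZZ\omega_j$. To start, take $\omega_0\cdot e_1$ irrational.

For $j\ge1$, choose $\omega_j$ on the circle $\{|\omega|=1,\ \omega\cdot\omega_{j-1}=\frac12\}$ outside three countable sets:
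\begin{itemize}
\item the points in the span of $\omega_{j-2}$ and $\omega_{j-1}$;
\item the points parallel to a nonzero element of $\mathcal Z_{j-1}$;
\item the points with $|v+n\omega|=1$ for some integer $n\ne0$ and some $v\in\mathcal Z_{j-1}\setminus\ZZ\omega_{j-1}$.
\end{itemize}
The last set is countable because, for such $v$, the function $v\cdot\omega$ takes each value at most twice on the circle. The second exclusion gives injectivity and $\mathcal Z_j\cap\RR\omega_j=\ZZ\omega_j$. Finally, $|n'\omega_{j-1}+n\omega_j|^2=n'^2+nn'+n^2$ equals $1$ only for the vectors listed in (ii).
\end{proof}

For $0\le j\le M$, let $p_j$ be a unit vector orthogonal to $\omega_{j-1}$ and $\omega_j$. By Lemma~\ref{dir}(i),
\begin{equation}\label{twist}
p_{j-1}\cdot\omega_j\ne0\qquad(1\le j\le M).
\end{equation}
We assign to the indices the \emph{levels}
\[
d_{-1}\in\{0,\delta\},\qquad d_0=-\delta,\qquad d_1=\dots=d_M=2\delta .
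\]
Both values of $d_{-1}$ will be used. Put $\omega_{-1}^\eps=e_1$ and $\omega_0^\eps=\omega_0$. For $j=1,\dots,M$ in turn, choose a unit vector $\omega_j^\eps=\omega_j+O(\eps)$ with $\omega_j^\eps\cdot\omega_{j-1}^\eps=(1+\eps)/2$. Let $K_j$ be a point of $2\pi\ZZ^3$ nearest to $N(1+\eps^3d_j)^{1/2}\omega_j^\eps$, and let $k_j=K_j/N$. Then
\begin{equation}\label{kj}
k_j=\omega_j+O(\eps),\qquad|k_j|^2=1+\eps^3d_j+O(N^{-1}),\qquad|k_j-k_{j-1}|^2=1-\eps+O(\eps^2),
\end{equation}
the last relation holding for $1\le j\le M$. If $d_{-1}=0$, then $K_{-1}=Ne_1$. If $d_{-1}=\delta$, then $K_{-1}=N'e_1$, where $N'\in2\pi\NN$ and
\begin{equation}\label{Nprime}
\eps^4\le (N'/N)^2-1\le\eps^3 .
\end{equation}

\subsection{Two-scale formulation}
Let $\TT_\ell=\RR^3/\ell^{-1}\ZZ^3$, with Lebesgue measure. The norm of $H^s(\TT_\ell)$ is given by $\|f\|_s^2=\sum_{|\alpha|\le s}\|\partial^\alpha f\|^2$. This space is an algebra, uniformly in $\ell\le1$. The dot product on $\mathbb C^3$ is bilinear.

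A \emph{profile of degree $D$} is a real vector field
\[
W(X,\varphi)=\sum_{n\in\ZZ^J,\ |n|_1\le D}W_n(X)e^{in\cdot\varphi},\qquad X\in\TT_\ell,\quad\varphi\in(\RR/2\pi\ZZ)^J,
\]
whose coefficients $W_n$ contain only frequencies $|\xi|\le D/\eps$. We put $\|W\|_s^2=\sum_n\|W_n\|_s^2$, and similarly for the $L^2$ norm. Only degrees $D\le2^{s+1}$ will occur. A profile determines the field
\[
(EW)(x)=\ell^{-3/2}\,W\big(x/\ell,\ (K_j\cdot x)_{j\in J}\big),\qquad x\in\TT^3 .
\]
The mode $(n,\xi)$ is sent to the frequency $N\mathbf k$, where
\[
\mathbf k=\mathbf k(n,\xi)=\sum_jn_jk_j+h\xi=\omega(n)+O(\eps),\qquad |h\xi|\le C\eps^4 .
\]
By Lemma~\ref{dir}(ii), distinct modes are sent to distinct frequencies, so $E$ is an $L^2$ isometry. We call $W$ \emph{solenoidal} if $EW\in\HH$.

Let $\mathcal D$ and $\mathcal L$ be the Fourier multipliers with symbols $i\mathbf k$ and $\eps^{-1}(|\mathbf k|^2-1)$. Let $\mathcal P$ be the multiplier that projects onto $\mathbf k^\perp$ and vanishes at $\mathbf k=0$. The bilinear map $\mathcal B(W,W')=\mathcal P[(W\cdot\mathcal D)W']$ is bounded for $\|\cdot\|_s$, uniformly in $N$. For solenoidal $W$,
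\[
AEW=N^2E(1+\eps\mathcal L)W,\qquad B(EW,EW)=\nu\eps^2N^2E\,\mathcal B(W,W).
\]
It follows that $\mathcal F(EW)=\nu\eps^3N^2E\,\mathcal N(W)$, where
\begin{equation}\label{Neq}
\mathcal N(W)=-\eps^{-2}\mathcal LW-\eps^{-1}\mathcal B(W,W)+\eps^{-2}\frac{(\mathcal LW,W)}{\|W\|^2}W .
\end{equation}
We use the time $\tau=\nu\eps^3N^2t$, and a dot denotes $d/d\tau$.

Let $(\mathbf 1_j)_{j\in J}$ be the canonical basis of $\ZZ^J$. The harmonics $n=\pm\mathbf 1_j$ are called \emph{primary} and all others \emph{secondary}. We use three projections:
\begin{itemize}
\item $\pi$, onto the primary harmonics;
\item $\pi_*$, onto the harmonics $\pm(\mathbf 1_j-\mathbf 1_{j-1})$ with $1\le j\le M$;
\item $\Pi$, onto the frequencies $|\xi|\le1/\eps$.
\end{itemize}
By \eqref{kj} and Lemma~\ref{dir}(ii), we have in operator norm
\begin{equation}\label{symb}
\eps^{-2}\mathcal L=d_j+O(\eps)\ \text{ on the harmonics }\pm\mathbf 1_j,\qquad
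\mathcal L^{-1}=-\pi_*+O(\eps)\ \text{ on secondary profiles}.
\end{equation}

Let $Y$ be the finite-dimensional space of solenoidal profiles with $\Pi\pi a=a$. Its elements have the form
\[
a=\sum_{j\in J}\big(a_je^{i\varphi_j}+\bar a_je^{-i\varphi_j}\big),\qquad\|a\|^2=2\sum_j\|a_j\|^2 .
\]
The \emph{envelope} $a_j$ ranges over the space $Y_j$ of fields whose Fourier coefficients vanish for $|\xi|>1/\eps$ and satisfy $\hat a_j(\xi)\cdot(k_j+h\xi)=0$. In particular $\|a_j\cdot\omega_j\|_s\le C\eps\|a_j\|_s$.

We now fix model envelopes. For $0\le j\le M$, choose smooth functions $\chi_j\ge0$ supported in the unit ball and independent of $N$, such that
\begin{equation}\label{nest}
2\int\chi_j^2=1,\qquad\text{and}\qquad\chi_{j-1}=\max\chi_{j-1}\ \text{ on }\operatorname{supp}\chi_j\quad(1\le j\le M).
\end{equation}
Set $\phi_j=\chi_jp_j$. Its orthogonal projection $\tilde\phi_j$ onto $Y_j$ satisfies $\|\tilde\phi_j-\phi_j\|_s\le C\eps$. Let also $\phi_{-1}=2^{-1/2}\ell^{3/2}e_2\in Y_{-1}$. If $a_{-1}=\phi_{-1}$ and the other envelopes vanish, then $Ea$ is $\bm S_N$ or $\bm S_{N'}$, according to the value of $d_{-1}$. The number $R=2\max_{j\in J}\|\phi_j\|_s$ does not depend on $N$, and we put
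\[
\Omega=\{a\in Y:\ \|a\|_s<R,\ \|a\|>\tfrac12\}.
\]

\subsection{Elimination of the secondary harmonics}\label{s3.3}
For $1\le j\le M$ and envelopes $u,v$, define
\begin{gather*}
\zeta_j(u,v)=(\bar u\cdot\omega_j)(v\cdot p_j)-(v\cdot\omega_{j-1})(\bar u\cdot p_j),\\
\mathsf G_j(u)v=(u\cdot\omega_j)\,\zeta_j(u,v)\,p_j,\qquad
\mathsf R_{j-1}(v)u=-(v\cdot\omega_{j-1})\,\overline{\zeta_j(u,v)}\,p_j .
\end{gather*}
The remaining operators $\mathsf G_{-1},\mathsf G_0,\mathsf R_{-1},\mathsf R_M$ are zero. Here $\mathsf G_j$ is the gain that packet $j$ receives from packet $j-1$, and $\mathsf R_{j-1}$ is the reaction. Clearly
\begin{equation}\label{GR}
\begin{gathered}
\|\mathsf G_j(u)v\|_s\le C\|u\|_s^2\|v\|_s,\qquad\omega_{j-1}\cdot\mathsf G_j(u)v=0,\\
\|\mathsf R_{j-1}(v)u\|_s\le C\|v\cdot\omega_{j-1}\|_s\|v\|_s\|u\|_s .
\end{gathered}
\end{equation}

\begin{proposition}\label{red}
There are smooth maps $\mathsf F:\Omega\to Y$ and $m:\Omega\to\RR$, and a smooth map $\Psi$ from $\Omega$ to the solenoidal profiles of degree $2^s$, with the following properties.
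\begin{itemize}
\item[(i)] $\Psi(a)-a$ is secondary, $\|\Psi(a)-a\|_s+\|\mathcal L\Psi(a)\|_s\le C\eps$, and $\|D\Psi(a)b\|_s\le C\|b\|_s$.
\item[(ii)] $\|D\Psi(a)\mathsf F(a)-\mathcal N(\Psi(a))\|\le C\eps^{s-1}$.
\item[(iii)] Where $\|a\|\ge\frac34$, the system $\dot a=\mathsf F(a)$ takes the form
\begin{equation}\label{env}
\dot a_j=(m-d_j)a_j+\Pi\,\mathsf G_j(a_{j-1})a_j+\Pi\,\mathsf R_j(a_{j+1})a_j+\mathsf r_j(a),\qquad\|\mathsf r_j(a)\|_s\le C\eps\|a_j\|_s .
\end{equation}
\item[(iv)] If $a_{-1}=0$, then $\Psi(a)$ depends neither on $\varphi_{-1}$ nor on the choice of $d_{-1}$. If $a_{-1}$ is a real multiple of $\phi_{-1}$ and the other envelopes vanish, then $\Psi(a)=a$.
\end{itemize}
\end{proposition}

\begin{proof}
\textbf{Construction.} Write $W=a+\eps z$, where $z=\mathcal L^{-1}w$ and $w$ is solenoidal and secondary. Define
\begin{gather*}
\mathcal C(a,w)=\mathcal B(a,z)+\mathcal B(z,a)+\eps\mathcal B(z,z),\qquad
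m(a,w)=\frac{\eps^{-2}(\mathcal La,a)+(w,z)}{\|a\|^2+\eps^2\|z\|^2},\\
F(a,w)=(m-\eps^{-2}\mathcal L)a-\Pi\pi\,\mathcal C .
\end{gather*}
By \eqref{symb}, these maps and their derivatives of each order are bounded uniformly in $N$, for $a\in\Omega$ and $\|w\|_s$ bounded. Every harmonic of $\mathcal B(a,a)$ has $\sum_jn_j$ even, so $\mathcal B(a,a)$ is secondary. Therefore \eqref{Neq} becomes
\begin{equation}\label{split}
\mathcal N(W)=F-(1-\Pi)\pi\,\mathcal C+\eps^{-1}\big[-w-\mathcal B(a,a)-\eps(1-\pi)\mathcal C+\eps^2mz\big].
\end{equation}
For a map $a\mapsto w(a)$ set
\[
(\mathcal Tw)(a)=-\mathcal B(a,a)-\eps(1-\pi)\mathcal C+\eps^2m\,\mathcal L^{-1}w(a)-\eps^2\mathcal L^{-1}Dw(a)F,
\]
with $\mathcal C,m,F$ evaluated at $(a,w(a))$. Let $w_0=0$ and $w_{i+1}=\mathcal Tw_i$ for $0\le i\le s$. Then $w_i$ has degree $2^i$, and $w_1=-\mathcal B(a,a)$.

We measure maps on $\Omega$ in the $C^k$ norms built on $\|\cdot\|_s$. On bounded subsets of $C^{k+1}$, the chain rule gives
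\[
\|\mathcal Tw-\mathcal T\tilde w\|_{C^k}\le C\eps\|w-\tilde w\|_{C^{k+1}}.
\]
Induction on $i$, for all $k$ at once, yields $\|w_i\|_{C^k}\le C_k$ and $\|w_{i+1}-w_i\|_{C^k}\le C_k\eps^i$. We define
\[
\Psi(a)=a+\eps\mathcal L^{-1}w_s(a),\qquad\mathsf F(a)=F(a,w_s(a)),\qquad m(a)=m(a,w_s(a)).
\]
Property (i) follows from \eqref{symb}. By \eqref{split},
\[
D\Psi\,\mathsf F-\mathcal N(\Psi)=(1-\Pi)\pi\,\mathcal C+\eps^{-1}(w_s-w_{s+1}).
\]
Since $\|(1-\Pi)\pi\,\mathcal C\|\le C\eps^s\|\mathcal C\|_s$, we obtain (ii).

\medskip\noindent\textbf{Leading terms.} Let $k,l$ be nonparallel unit vectors, let $p$ be a unit normal to their span, and let $u\cdot k=v\cdot l=0$. The vector $(u\cdot l)v+(v\cdot k)u$ has zero dot product with $l-k$. As $l-k$ and $p$ form an orthogonal basis of $(k+l)^\perp$, the projection of this vector onto $(k+l)^\perp$ is
\begin{equation}\label{triad}
\big[(u\cdot l)(v\cdot p)+(v\cdot k)(u\cdot p)\big]\,p .
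\end{equation}

In the rest of this step, $O(\eps)$ refers to the $C^1$ norm on $\Omega$. By \eqref{symb}, $z=\mathcal L^{-1}w_s=\pi_*\mathcal B(a,a)+O(\eps)$. On harmonics with $|\omega(n)|=1$, we may replace $\mathbf k$ by $\omega(n)$ in $\mathcal D$ and $\mathcal P$, and neglect $a_j\cdot\omega_j$, at a cost $O(\eps)$. Apply \eqref{triad} to $(k,u)=(-\omega_{j-1},\bar a_{j-1})$ and $(l,v)=(\omega_j,a_j)$. Writing $\zeta_j=\zeta_j(a_{j-1},a_j)$, we get
\[
z=\sum_{j=1}^M\Big(i\zeta_j\,p_j\,e^{i(\varphi_j-\varphi_{j-1})}+\text{complex conjugate}\Big)+O(\eps).
\]
Let $\mathcal C_j$ be the coefficient of $e^{i\varphi_j}$ in $\mathcal C$. Up to $O(\eps)$, at most two pairs of harmonics contribute to it. If $j\ge1$, the pair $\mathbf 1_{j-1}$, $\mathbf 1_j-\mathbf 1_{j-1}$ gives
\[
i(a_{j-1}\cdot\omega_j)(i\zeta_j)\,p_j=-\mathsf G_j(a_{j-1})a_j .
\]
If $0\le j<M$, the pair $\mathbf 1_{j+1}$, $\mathbf 1_j-\mathbf 1_{j+1}$ gives
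\[
i(a_{j+1}\cdot\omega_j)(-i\bar\zeta_{j+1})\,p_{j+1}=-\mathsf R_j(a_{j+1})a_j .
\]
Together with \eqref{symb}, this gives the equation in \eqref{env} with $\|\mathsf r_j\|_{C^1}\le C\eps$.

The construction commutes with the shift of $\varphi_j$ by half a period, so $\mathsf r_j$ is odd in $a_j$. If $\|a_j\|_s\le\frac14$ and $\|a\|\ge\frac34$, the segment obtained by shrinking $a_j$ to zero lies in $\Omega$. The mean value theorem then gives $\|\mathsf r_j\|_s\le C\eps\|a_j\|_s$. If $\|a_j\|_s>\frac14$, this bound is immediate. This proves (iii).

\medskip\noindent\textbf{Special profiles.} All the operations above preserve independence of $\varphi_{-1}$, and on such profiles they do not involve $K_{-1}$. In particular, $F$ is tangent to $\{a_{-1}=0\}$. The first claim of (iv) follows by induction on $i$. In the situation of the second claim, $\mathcal B(a,a)=0$ and $F(a,0)=0$. Hence $w_i(a)=0$ for all $i$.
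\end{proof}

Since $(\mathcal N(W),W)=0$ and $s\ge4$, properties (i) and (ii) show that every solution of $\dot a=\mathsf F(a)$ in $\Omega$ satisfies
\begin{equation}\label{mass}
\|a(\tau)\|=\|a(0)\|+O(\eps^2)\qquad(0\le\tau\le\delta^{-2}).
\end{equation}
By \eqref{env}, an envelope that vanishes initially remains zero.

\section{Transfer between two shear flows}\label{s4}
Let $\Lambda=(\log N)^2$. Then $e^{-\Lambda}$ is smaller than every power of $1/N$, while $\Lambda^C\delta^c\to0$ for all $C,c>0$. We write $x\lessapprox y$ if $x\le\Lambda^Cy$ for some constant $C$. Recall that $\eps=\delta^5$. Error terms in equations for envelopes are measured in $\|\cdot\|_s$.

We shall not need a formula for the multiplier $m$. The condition \eqref{mass} supplies all the information required about it.

\subsection{Nonlinear exchange}
\begin{lemma}\label{step}
Let $1\le j\le M$. Suppose that $a_i(0)=0$ for $i=-1$ and for $i>j$, and that
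\[
a_j(0)=e^{-\Lambda}\tilde\phi_j,\qquad\|a_{j-1}(0)-\phi_{j-1}\|_s\lessapprox\delta,\qquad\sum_{i\le j-2}\|a_i(0)\|_s^2\le C\delta .
\]
Let $\tau_*=\delta^{-1}$; if $a_0(0)=0$, the value $\tau_*=\delta^{-2}$ is also allowed. Then the solution of $\dot a=\mathsf F(a)$ exists in $\Omega$ on $[0,\tau_*]$, and
\begin{gather*}
\|a_j(\tau_*)-\phi_j\|_s\lessapprox\delta,\qquad\|a_j(\tau_*)\cdot\omega_{j-1}\|_s\le C\delta^3,\\
\|a_i(\tau_*)\|_s\le C\tau_*^{-1/2}\|a_i(0)\|_s\qquad(i<j).
\end{gather*}
\end{lemma}

\begin{proof}
The levels of the nonzero envelopes differ by at most $3/\tau_*$. Put $U=(p_{j-1}\cdot\omega_j)^2\chi_{j-1}^2$ and $\Gamma=\max U$. By \eqref{twist} and \eqref{nest}, $\Gamma>0$ and $U\chi_j=\Gamma\chi_j$. With $m=m(a(\tau))$, define positive amplitudes by
\[
\dot\alpha=(m-d_{j-1})\alpha,\quad\alpha(0)=1,\qquad\quad
\dot\varrho=(m-d_j+\Gamma\alpha^2)\varrho,\quad\varrho(0)=e^{-\Lambda}.
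\]
Write $a_{j-1}=\alpha u$ and $a_j=\varrho v$. We work on the maximal initial subinterval of $[0,\tau_*]$ on which $a\in\Omega$ and
\begin{equation}\label{boot}
\|u-\phi_{j-1}\|_s\le\delta^{1/2},\qquad\|v-\phi_j\|_s\le\delta^{1/2},\qquad\sum_{i\le j-2}\|a_i\|_s^2\le\delta^{1/2}\alpha^2 .
\end{equation}
By \eqref{mass} and the hypotheses, $|\,\|a\|^2-1|\lessapprox\delta$ there. Hence $\alpha^2+\varrho^2=1+o(1)$, and $a$ stays in a compact subset of $\Omega$. To reach $\tau_*$ it suffices to improve \eqref{boot}.

\medskip\noindent\textbf{The amplitudes.} Let $I(\tau)=\int_0^\tau\alpha^2$ and $Z=e^{2\Gamma I-2\Lambda}$. Then $\varrho^2/\alpha^2=Ze^{-2(d_j-d_{j-1})\tau}$ is comparable to $Z$. Consequently
\begin{equation}\label{amp}
c\le\frac d{d\tau}(2\Gamma I+Z)=2\Gamma\alpha^2(1+Z)\le C .
\end{equation}
The upper bound gives $Z\le C\tau_*$. Therefore
\begin{equation}\label{I}
2\Gamma I=2\Lambda+\log Z\le3\Lambda .
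\end{equation}

\noindent\textbf{The older packets.} Since $\phi_{j-1}\cdot\omega_{j-2}=0$, the bounds \eqref{GR} and \eqref{boot} give, for $i\le j-2$,
\[
\Big\|\frac d{d\tau}\frac{a_i}\alpha\Big\|_s\le\Big(\frac3{\tau_*}+C\delta^{1/2}\alpha^2+C\eps\Big)\Big\|\frac{a_i}\alpha\Big\|_s .
\]
By \eqref{I}, the coefficient has integral at most $4$. Thus
\begin{equation}\label{old}
\|a_i\|_s\le C\alpha\|a_i(0)\|_s\quad(i\le j-2),\qquad\sum_{i\le j-2}\|a_i\|_s^2\le C\delta\alpha^2 .
\end{equation}

\noindent\textbf{The driving packet.} As $a_{j+1}$ is absent or zero, the equation for $v$ is
\begin{equation}\label{veq}
\dot v=\alpha^2\big(\Pi\,\mathsf G_j(u)v-\Gamma v\big)+O(\eps).
\end{equation}
By \eqref{GR}, the function $g=v\cdot\omega_{j-1}$ satisfies $\dot g=-\Gamma\alpha^2g+O(\eps)$, with $g(0)=O(\eps)$. Hence
\begin{equation}\label{pol}
\|v\cdot\omega_{j-1}\|_s\le C\eps\tau_*\le C\delta^3 .
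\end{equation}
Now \eqref{env}, \eqref{GR}, \eqref{old} and \eqref{pol} give $\|\dot u\|_s\le C(\delta\alpha^2+\delta^3)$. Integrating and using \eqref{I}, we find
\begin{equation}\label{drv}
\|u-\phi_{j-1}\|_s\lessapprox\delta .
\end{equation}

\noindent\textbf{The new packet.} By \eqref{pol} and \eqref{drv}, $\mathsf G_j(u)v=U(v\cdot p_j)p_j+O(\Lambda^C\delta)$. Moreover $\Pi(U\chi_j)=\Gamma\chi_j+O(\eps)$. So by \eqref{veq}, $f=v-\phi_j$ satisfies
\[
\dot f=\alpha^2\mathcal Kf+O(\Lambda^C\delta\alpha^2+\eps),\qquad f(0)=O(\eps),
\]
where $\mathcal Kf=\Pi[U(f\cdot p_j)]p_j-\Gamma f$. Since $0\le U\le\Gamma$, the operators $e^{t\mathcal K}$, $t\ge0$, are contractions on $L^2$. For $k\le s$, the commutator of $\mathcal K$ with a derivative of order $k$ maps $H^{k-1}$ to $L^2$, uniformly in $N$. Duhamel's formula and induction on $k$ give
\[
\|e^{t\mathcal K}f\|_s\le C(1+t)^s\|f\|_s .
\]
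The propagator of $\alpha^2\mathcal K$ from $\tau'$ to $\tau$ is $e^{(I(\tau)-I(\tau'))\mathcal K}$. By \eqref{I}, its norm on $H^s$ is at most $C\Lambda^s$. Therefore
\begin{equation}\label{new}
\|v-\phi_j\|_s\le C\Lambda^s\big(\Lambda^{C+1}\delta+\eps\tau_*\big)\lessapprox\delta .
\end{equation}

The estimates \eqref{old}, \eqref{drv} and \eqref{new} improve \eqref{boot}, so they hold up to $\tau_*$. The lower bound in \eqref{amp} and \eqref{I} give $Z(\tau_*)\ge c\tau_*-3\Lambda\ge c\tau_*/2$. The upper bound in \eqref{amp} then gives $\alpha(\tau_*)^2\le C/\tau_*$. Since $|\,\|a\|^2-1|\lessapprox\delta$, it follows that $|\varrho(\tau_*)-1|\lessapprox\delta$. The conclusions now follow from \eqref{old} and \eqref{pol}--\eqref{new}.
\end{proof}

\subsection{Linear exchange}
The next lemma moves the energy to a slightly lower level. It serves to leave the first shear flow and to reach the second.

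\begin{lemma}\label{lin}
Consider one of the following two situations, in each of which $d_{j'}=d_j-\delta$.
\begin{itemize}
\item[(a)] $(j,j')=(-1,0)$, $d_{-1}=0$, and $a_i(0)=0$ for $i\ge1$.
\item[(b)] $(j,j')=(M,-1)$, $d_{-1}=\delta$, $a_0(0)=0$, and
\[
\sum_{1\le i<M}\|a_i(0)\|_s^2\le C\delta^2,\qquad\|a_M(0)\cdot\omega_{M-1}\|_s\le C\delta^3 .
\]
\end{itemize}
Assume that $\|a_j(0)-\phi_j\|_s\lessapprox\delta$ and $a_{j'}(0)=e^{-\Lambda}v_0$, where $v_0\in Y_{j'}$ and $\|v_0-\phi_{j'}\|_s\le\delta$. Then the solution of $\dot a=\mathsf F(a)$ exists in $\Omega$ up to $\tau_*=2\Lambda/\delta$. At that time $a_{j'}=\varrho_*v_*$, where $\varrho_*>0$ and $v_*\in Y_{j'}$ depend continuously on $v_0$, and
\[
|\varrho_*-1|\lessapprox\delta,\qquad\|v_*-v_0\|_s\le\delta,\qquad\|a_i(\tau_*)\|_s\le Ce^{-\Lambda}\quad(i\ne j').
\]
\end{lemma}

\begin{proof}
Let $\alpha=\exp\int_0^\tau(m-d_j)$, $\varrho=\alpha e^{\delta\tau-\Lambda}$ and $v=a_{j'}/\varrho$. The equation for $a_{j'}$ has no gain or reaction term. Hence $\|\dot v\|_s\le C\eps\|v\|_s$, and $\|v-v_0\|_s\le C\eps\tau_*\le\delta$ as long as $a\in\Omega$.

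We work on the maximal initial interval on which $a\in\Omega$ and
\begin{equation}\label{boot2}
\|a_j/\alpha-\phi_j\|_s\le\delta^{1/2},\qquad\sum_{i\ne j,j'}\|a_i/\alpha\|_s^2\le\Lambda\delta^2 .
\end{equation}
As before, \eqref{mass} gives $\alpha^2+\varrho^2=1+o(1)$, and $a$ stays in a compact subset of $\Omega$. In case (b), \eqref{GR} shows that $a_M\cdot\omega_{M-1}/\alpha$ has derivative $O(\eps)$, so it remains $O(\delta^3)$. In both cases, therefore,
\[
\Big\|\frac d{d\tau}\frac{a_i}\alpha\Big\|_s\le C\Lambda\delta^2\Big\|\frac{a_i}\alpha\Big\|_s\qquad(i\ne j').
\]
Up to time $\tau_*$ this gives $\|a_i/\alpha-a_i(0)\|_s\le C\Lambda^2\delta\|a_i(0)\|_s$, which improves \eqref{boot2}.

At $\tau_*$ we have $\alpha=e^{-\Lambda}\varrho\le2e^{-\Lambda}$. This bounds $a_i$ for $i\ne j'$, and \eqref{mass} then gives $|\varrho-1|\lessapprox\delta$. Take $\varrho_*=\varrho(\tau_*)$ and $v_*=v(\tau_*)$. They depend continuously on $v_0$ because $\mathsf F$ and $m$ are smooth.
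\end{proof}

\subsection{An approximate connecting orbit}
The \emph{defect} of a piecewise $C^1$ path $\bm v$ of nonzero trigonometric polynomials in $\HH$ is
\[
\operatorname{def}(\bm v)=\int\|\bm v'-\mathcal F(\bm v)\|\,dt+\sum_{\text{jumps}}\|\bm v(t+)-\bm v(t-)\| .
\]
Because $(\mathcal F(\bm v),\bm v)=0$, the norm $\|\bm v\|$ varies by at most $\operatorname{def}(\bm v)$. Let $\HH_N$ be the subspace of $\HH$ with frequencies of length at most $N^2$.

\begin{proposition}\label{pseudo}
Let $\gamma\in(0,\frac1{12}]$ and $q\in\NN$. For all sufficiently large $N\in2\pi\NN$ there are $N'\in2\pi\NN$ satisfying \eqref{Nprime} and a piecewise $C^1$ path $\bm v:\RR\to\HH_N$ such that
\begin{gather*}
\bm v(t)=\bm S_N\quad(t<0),\qquad\bm v(t)=\bm S_{N'}\quad(t>\tfrac12\eps^{-4}N^{-2}),\\
\operatorname{def}(\bm v)\le N^{-q},\qquad\sup_t\|N^{-2}A\bm v-\bm v\|\le\eps/2 .
\end{gather*}
\end{proposition}

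\begin{proof}
Choose $M$ and $s$ so that $\delta^{(M-1)/2}$ and $\eps^{s-1}\delta^{-2}$ are at most $N^{-q-1}$. We take $\bm v=E\Psi(a)$, where $a$ solves $\dot a=\mathsf F(a)$ apart from finitely many small jumps. By Proposition~\ref{red}(i), a jump of $a$ of size $\rho$ in $\|\cdot\|_s$ adds at most $C\rho$ to the defect. By Proposition~\ref{red}(ii), each unit of the time $\tau$ adds at most $C\eps^{s-1}$.

\medskip\noindent\textbf{Leaving the shear flow.} Start with $d_{-1}=0$, $a_{-1}=\phi_{-1}$ and all other envelopes zero. Then $\bm v=\bm S_N$ by Proposition~\ref{red}(iv). Insert the seed $a_0=e^{-\Lambda}\tilde\phi_0$ and apply Lemma~\ref{lin}(a). Then replace $a_{-1}$, which is $O(e^{-\Lambda})$, by zero. Only $a_0$ remains, and $\|a_0-\phi_0\|_s\lessapprox\delta$. We now switch to $d_{-1}=\delta$. By Proposition~\ref{red}(iv), this does not change $\bm v$.

\medskip\noindent\textbf{Suppressing the lowest level.} For $j=1,\dots,M-1$ in turn, insert the seed $a_j=e^{-\Lambda}\tilde\phi_j$ and apply Lemma~\ref{step} with $\tau_*=\delta^{-1}$. The conclusion of each application supplies the hypotheses of the next. Each application multiplies $\|a_0\|_s$ by at most $C\delta^{1/2}$, so at the end
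\[
\|a_0\|_s\le C\delta^{(M-1)/2}.
\]
Replace $a_0$ by zero, insert the seed of $a_M$, and apply Lemma~\ref{step} with $j=M$ and $\tau_*=\delta^{-2}$. The resulting envelopes $a_0,\dots,a_M$ satisfy the hypotheses of Lemma~\ref{lin}(b).

\medskip\noindent\textbf{Reaching the new shear flow.} For $b\in Y_{-1}$ with $\|b\|_s\le\delta$, insert the seed $a_{-1}=e^{-\Lambda}v_0$ with $v_0=\phi_{-1}+b$, and apply Lemma~\ref{lin}(b). The map $b\mapsto v_0-v_*$ sends this closed finite-dimensional ball continuously into itself. By Brouwer's theorem it has a fixed point, and for that choice $v_*=\phi_{-1}$.

Replace the other envelopes, which are $O(e^{-\Lambda})$, by zero. By Proposition~\ref{red}(iv), we now have $\bm v=\varrho_*\bm S_{N'}$. The number $|\varrho_*-1|$ is at most the defect accumulated so far. A last jump to $\bm S_{N'}$ therefore at most doubles the defect.

\medskip\noindent\textbf{Estimates.} The total duration in $\tau$ is at most $2\delta^{-2}$. In the variable $t$ this is $2\delta^{-2}/(\nu\eps^3N^2)\le\frac12\eps^{-4}N^{-2}$. The defect is at most
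\[
C\big(\eps^{s-1}\delta^{-2}+e^{-\Lambda}+\delta^{(M-1)/2}\big)\le N^{-q}.
\]
All frequencies of $\bm v$ have length at most $CN\le N^2$. Finally, $\|N^{-2}A\bm v-\bm v\|=\eps\|\mathcal L\Psi(a)\|\le C\eps^2$.
\end{proof}

\section{Blow-up with a smooth control}\label{s5}
\subsection{Exact connections}
We first remove the jumps. The result should be compared with \eqref{2d}, by which such an increase of the enstrophy would require a large control in two dimensions.

\begin{theorem}\label{conn}
Let $\nu>0$, $\gamma\in(0,\frac1{12}]$ and $r\in\NN$. For all sufficiently large $N\in2\pi\NN$, with $\eps=N^{-\gamma}$, there are $N'\in2\pi\NN$ satisfying \eqref{Nprime} and a smooth path $\y:\RR\to\HH_N\cap\mathcal M_1$ such that
\begin{gather*}
\y(t)=\bm S_N\quad(t\le0),\qquad\y(t)=\bm S_{N'}\quad(t\ge\eps^{-4}N^{-2}),\\
\|\y'-\mathcal F(\y)\|_{C^r(\TT^3\times\RR)}\le N^{-1},\qquad\sup_t\|N^{-2}A\y-\y\|\le\eps .
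\end{gather*}
\end{theorem}

\begin{proof}
Let $\bm v$ be given by Proposition~\ref{pseudo} with $q=32r+68$, and let $Q$ be the orthogonal projection onto $\HH_N$. On $\HH_N$ we have $\|\nabla\bm u\|\le N^2\|\bm u\|$ and $\|\bm u\|_{L^\infty}\le CN^3\|\bm u\|$. Hence, on the set $\{\bm u\in\HH_N:\frac12\le\|\bm u\|\le2\}$, the derivative of $\mathcal F$ of any order $k\ge0$ is bounded in the $L^2$ norms by $C_kN^5$.

Put $\lambda=N^{-6}$. For $i\in\ZZ$, let $\bm u_i$ solve the Galerkin system
\[
\bm u_i'=Q\mathcal F(\bm u_i),\qquad\bm u_i(i\lambda)=\bm v(i\lambda).
\]
Its norm is constant and equals $1+O(N^{-q})$. By Gr\"onwall's inequality, $\|\bm u_i-\bm v\|\le2N^{-q}$ for $|t-i\lambda|\le\lambda$. Differentiating the equation gives $\|\partial_t^k\bm u_i\|\le C_kN^{5k}$.

Take $\psi\in C_c^\infty(-1,1)$ with $\psi\ge0$ and $\sum_i\psi(\cdot-i)=1$, and set
\[
\bm u=\sum_i\psi(t/\lambda-i)\,\bm u_i,\qquad\y=\bm u/\|\bm u\|,\qquad\bm g=\y'-\mathcal F(\y).
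\]
At distance at least $2\lambda$ from $[0,\frac12\eps^{-4}N^{-2}]$, the path $\y$ is one of the two shear flows and $\bm g=0$. Since the derivatives of the cutoffs sum to zero, $\|\bm u'-Q\mathcal F(\bm u)\|\le CN^{6-q}$. It follows that $|\frac d{dt}\|\bm u\||\le CN^{6-q}$, and so
\[
\|\y-\bm v\|\le CN^{-q},\qquad\|\y'-Q\mathcal F(\y)\|\le CN^{6-q}.
\]
Also $(1-Q)\mathcal F(\bm v)=-(1-Q)(\bm v'-\mathcal F(\bm v))$ has norm at most $N^{-q}$ in $L^1(\RR;\HH)$. Together with the bounds on $\partial_t^k\bm u_i$, these estimates give
\[
\|\bm g\|_{L^1(\RR;\HH)}\le CN^{6-q},\qquad\|\partial_t^k\bm g\|_{L^\infty(\RR;\HH)}\le C_kN^{6k+6}.
\]
In particular $\|\bm g\|^2_{L^2(\RR;\HH)}\le CN^{12-q}$. The frequencies of $\bm g$ have length at most $2N^2$. By the Bernstein and Sobolev inequalities and interpolation in time,
\[
\|\bm g\|_{C^r}\le CN^{2r+3}\,\|\bm g\|_{L^2(\RR;\HH)}^{1/2}\|\bm g\|_{H^{2r+2}(\RR;\HH)}^{1/2}\le CN^{8r+15-q/4}=CN^{-2}.
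\]
Finally, $\|N^{-2}A\y-\y\|\le\eps/2+CN^{2-q}\le\eps$. A time shift by $2\lambda$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
Choose $\gamma\in(0,\frac1{12}]$ with $8\gamma<2-2/\sigma$. Let $N_1=N$ exceed the threshold of Theorem~\ref{conn} for the order $r$. Given $N_n$, let $r_n$ be the largest integer in $[r,r+n]$ whose threshold is at most $N_n$. Apply Theorem~\ref{conn} at frequency $N_n$ with order $r_n$. Call the resulting path $\y_n$, and put $N_{n+1}=N_n'$ and $\eps_n=N_n^{-\gamma}$. The sequence $N_n$ increases strictly in $2\pi\NN$, so $N_n\to\infty$ and $r_n\to\infty$.

Set $t_n=T-N_n^{-2/\sigma}$. If $N$ is large, then $t_1>T/2$. By \eqref{Nprime} and the choice of $\gamma$, we also have
\[
t_{n+1}-t_n\ge c_\sigma\,\eps_n^4N_n^{-2/\sigma}>\eps_n^{-4}N_n^{-2}\qquad(n\ge1).
\]
Define $\y=\bm S_N$ on $[0,t_1]$ and $\y(t)=\y_n(t-t_n)$ on $[t_n,t_{n+1}]$. This is a smooth path in $\mathcal M_1$ on $[0,T)$, and it solves \eqref{CNS} with the control \eqref{force}. The control vanishes on $[0,t_1]$, and
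\[
\|\ctl\|_{C^{r_n}(\TT^3\times[t_n,t_{n+1}])}\le N_n^{-1}.
\]
Hence every space--time derivative of $\ctl$ tends to zero uniformly as $t\uparrow T$. The extension of $\ctl$ by zero to $t\ge T$ is therefore smooth, with $C^r$ norm at most $1/N$. This proves (i) and the first bound in (iv).

On $[t_n,t_{n+1}]$ we have
\[
\|N_n^{-2}A\y-\y\|\le\eps_n,\qquad(1+\eps_n^3)^{-1}\le(T-t)^\sigma N_n^2\le1 .
\]
Thus $\|(T-t)^\sigma A\y-\y\|\to0$. Pairing with $\y$ gives $(T-t)^\sigma\|\nabla\y\|^2\to1$. Pairing $N_n^{-2}A\y-\y$ with $A^{-1}\y$ instead gives
\[
\|\y(t)\|_{\VV'}^2\le N_n^{-2}+\eps_n\qquad(t_n\le t\le t_{n+1}).
\]
This yields $\y(t)\rightharpoonup0$ and, for large $N$, the second bound in (iv).

By Lemma~\ref{WS}, a weak solution on $[0,T]$ would coincide with $\y$ on $[0,T)$. This is impossible, because $\int_0^T\|\nabla\y\|^2dt=\infty$. Hence (iii) holds.

Finally, let $\y_0\in\mathcal M_1$ be any smooth field, and take $N$ large with $\bm S_N\ne-\y_0$. Choose a smooth function $\chi:[0,T/2]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $T/2$. On $[0,T/2]$, replace $\y$ by the normalization of $(1-\chi)\y_0+\chi\bm S_N$, and define $\ctl$ by \eqref{force}. Properties (i)--(iii) follow as before.
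\end{proof}

\subsection{Proof of Theorem \ref{mainB}}
\begin{proof}
Let $\y$ and $\ctl_0$ be the solution and the control given by Theorem~\ref{main}, with a small number $\eta'$ in place of $\eta$. On $[0,T)$, let $\Theta$ be the smooth solution of
\[
\partial_t\Theta+\y\cdot\nabla\Theta=\kappa\Delta\Theta,\qquad\Theta(0)=\theta_0 .
\]
Put $\Theta^0=e^{\kappa t\Delta}\theta_0$ and $\vartheta=\Theta-\Theta^0$. Below, constants depend only on $\theta_0$, $\kappa$ and $T$. We have
\[
\frac12\frac d{dt}\|\vartheta\|^2+\kappa\|\nabla\vartheta\|^2=-(\y,\vartheta\nabla\Theta^0)\le C\|\y\|_{\VV'}\|\nabla\vartheta\| .
\]
Hence $\|\vartheta\|\le C\eta'$ on $[0,T)$. Since $\|\Theta^0\|\ge c>0$ on $[0,T]$, we get $\|\Theta\|\ge c/2$ for small $\eta'$. The function $\theta=\Theta/\|\Theta\|$ then lies in $\mathcal M_2$ and solves the temperature equation in \eqref{CB}.

Define $\ctl=\ctl_0-\beta\mathbf P(\theta e_3)$. Then $(\y,\theta)$ is a smooth solution of \eqref{CB} on $[0,T)$. The function $\Theta^0$ depends on $x$ only through $x_3$ and has mean zero, so $\Theta^0e_3$ is a gradient. Therefore $\mathbf P(\theta e_3)=\mathbf P(\vartheta e_3)/\|\Theta\|$, and
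\[
\|\ctl\|_{L^\infty(0,T;\HH)}\le C(1+\beta)\eta'\le\eta
\]
if $\eta'$ is small enough. Since $\int_0^T\|\nabla\y\|^2dt=\infty$, Lemma~\ref{WS} excludes a weak solution on $[0,T]$.
\end{proof}

\end{document}
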